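\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\def\E{\mathbb E}
\def\Pb{\mathbb P}
\def\R{\mathbb R}
\def\N{\mathcal N}
\def\X{\mathbb X}
\def\B{\mathbb B}
\def\Hy{\mathcal H}
\def\dd{\,\mathrm d}

\begin{document}
\title{Joint asymptotic normality in linear regression\\ with arbitrary structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear regression with Gaussian predictors, known covariance matrix, bounded signal-to-noise ratio and an arbitrary number $p$ of predictors. We prove that every estimator is matched by a normal one. With an arbitrarily small fraction of extra observations, one can construct a statistic whose entire $p$-dimensional error is normal in the sense of contiguity, with variance essentially no larger than the prediction error of the given estimator. Denoising this statistic recovers the accuracy of the given estimator. No convexity, smoothness or sparsity is assumed, and the conclusion holds at every parameter value. A converse shows that, for every bounded class of coefficients, the smallest noise level at which regression reduces to the normal means model is the minimax prediction error, except where that error jumps as a function of the sample size. The proof also gives the replica formula for the mutual information under an arbitrary bounded prior. As an example, we treat approximately sparse coefficients with $p$ proportional to $n$.

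\medskip
\noindent{\em MSC}: 62J05, 62E20, 62B15, 62C20

\noindent{\em Keywords}: linear regression, asymptotic normality, debiasing, decoupling principle, contiguity, approximate sparsity
\end{abstract}

\section{Introduction}

Let the observations follow the linear model
\begin{equation}\label{model}
Y=\X\beta+\varepsilon,
\end{equation}
where the rows of $\X\in\R^{n\times p}$ are independent $\N_p(0,\Sigma)$ vectors, $\varepsilon\sim\N_n(0,\sigma_\varepsilon^2I_n)$ is independent of $\X$, and $\beta\in\R^p$ is unknown. The positive definite matrix $\Sigma$ and the variance $\sigma_\varepsilon^2>0$ are known. The dimension $p=p_n$ is arbitrary. The case of most interest is $p/n\to c\in(0,\infty)$, with coefficients that cannot be estimated consistently.

For the Kac--Murdock--Szeg\H{o} (KMS) matrix $\Sigma=(\rho^{|i-j|})$, Jokubaitis and Leipus (2022) proved a central limit theorem for $\|\X'Y\|_2^2$, with a view to tests under approximate sparsity. Their variance-gamma representation of $\X'Y$ describes the whole vector. Apart from a random scale and one exceptional direction, $\Sigma^{-1}\X'Y/n$ has the law
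\begin{equation}\label{means}
\N_p(\beta,\tau^2\Sigma^{-1}/n)
\end{equation}
with $\tau^2=\sigma_\varepsilon^2+\beta'\Sigma\beta$. A statistic with law \eqref{means} reduces regression to the normal means model, so that procedures designed for that model can be applied to it. However, this value of $\tau^2$ is the prediction error of the estimator $0$, and it gains nothing from the structure of $\beta$. We ask how small $\tau^2$ can be made.

Answers are known for particular estimators. The debiased Lasso of Zhang and Zhang (2014), van de Geer et al.\ (2014) and Javanmard and Montanari (2014) has asymptotically normal coordinates. See Javanmard and Montanari (2018) and Bellec and Zhang (2022) for Gaussian designs, and Yi and Neykov (2021) for constrained least squares. In the proportional regime, Celentano, Montanari and Wei (2023) treat the Lasso, and Bellec and Zhang (2023) treat contrasts under general convex penalties. There $\tau^2$ is the prediction error of the estimator that is debiased. The same relation, called state evolution, holds for approximate message passing (Bayati and Montanari, 2011; Berthier et al., 2020; see Li and Wei, 2024, for approximations in Euclidean norm). These results need convexity or an iteration with regular steps. Such methods can have much larger risk than the best estimator (Celentano, Montanari and Wu, 2020; Celentano and Montanari, 2022).

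Two other lines of work are close to our question. Asymptotic equivalence (Brown and Low, 1996; Nussbaum, 1996; Meister, 2011) reduces whole experiments to Gaussian shifts, under conditions that make the parameter consistently estimable. The decoupling principle of Tanaka (2002) and Guo and Verd\'u (2005) predicts that Bayes estimation behaves as in \eqref{means}. The associated replica formula was proved for independent coefficients and $\Sigma=I_p$ by Reeves and Pfister (2019) and Barbier et al.\ (2019, 2020), and for certain layered priors by Gabri\'e et al.\ (2018).

We show that $\tau^2$ can be brought down to the prediction error of an arbitrary estimator, jointly in all $p$ coordinates, and that this is optimal. Sample splitting does not give this, because the observations that train the estimator are lost, which costs a constant factor in the proportional regime. We instead replace the data by normal vectors, one block at a time, and show that the mixture of old and new data supports the same accuracy at every stage.

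Several ingredients are borrowed. Replacing parts of a sample in turn goes back to Nussbaum (1996). The information in one extra observation is studied as in Reeves and Pfister (2019). The path in Lemma~\ref{path} is a discrete form of the adaptive interpolation of Barbier and Macris (2019), and is a characteristic in the Hamilton--Jacobi picture of Mourrat (2021). What we add is a treatment of arbitrary priors, the passage from priors to individual parameter values, and the use of the path as a recipe for transforming the data.

We write $\|\cdot\|$ for the Euclidean norm and $\mathcal L(\xi)$ for the law of $\xi$. The letter $C$ denotes constants that depend only on the radius $B$ introduced below.

Section~\ref{sec:main} states the results. Section~\ref{sec:xy} treats the conversion of one block, and Section~\ref{sec:aux} studies the mixed experiments. The theorems are proved in Section~\ref{sec:proofs} and applied to approximate sparsity in Section~\ref{sec:example}. Two technical lemmas are proved in the Appendix.

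\section{Main results}\label{sec:main}

Put $\theta:=\Sigma^{1/2}\beta/\sigma_\varepsilon$. Replacing $(\X,Y)$ by $(\X\Sigma^{-1/2},Y/\sigma_\varepsilon)$, we assume from now on that $Y=\X\theta+\varepsilon$, where all entries of $\X$ and $\varepsilon$ are independent $\N(0,1)$. In these units the prediction error of a vector $\vartheta$ is $1+\|\vartheta-\theta\|^2$. Fix $B\ge1$ and let $\B:=\{\theta\in\R^p:\|\theta\|\le B\}$. Statistics may be randomized.

\begin{Definition}
For measures $P_n,Q_n$ of mass at most one, write $P_n\lhd Q_n$ if $Q_n(A_n)\to0$ implies $P_n(A_n)\to0$. Random vectors $\xi_n\in\R^{p}$ are \emph{contiguously normal} if $\mathcal L(\xi_n)\lhd\N_p(0,I_p)$.
\end{Definition}

\begin{Remark}
A contiguously normal vector has every property that a standard normal vector $G$ has with probability tending to one. Moreover, for each $\gamma>0$ there is a constant $A$ such that, for large $n$,
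\begin{enumerate}
\item[(a)] $\xi_n$ and $G$ can be coupled so that $\Pb(\|\xi_n-G\|>A)\le\gamma$, although $\|G\|$ is about $\sqrt p$;
\item[(b)] in any orthonormal basis, all but at most $A$ coordinates of $\xi_n$ are within $\gamma$ of $\N(0,1)$ in total variation.
\end{enumerate}
Indeed, truncating the likelihood ratio shows that $\mathcal L(\xi_n)$ is within $\gamma/2$ in total variation of a law with bounded Kullback--Leibler divergence from $\N_p(0,I_p)$. Then (a) follows from the inequality $W_2^2\le2\,\mathrm{KL}$ of Talagrand (1996), and (b) from superadditivity of the divergence and Pinsker's inequality.
\end{Remark}

Let $\tilde\theta_n$ be any estimator based on $n$ observations, let $0\le\delta_n\to0$, and define
\begin{equation}\label{rn}
r_n(\theta):=\inf\big\{\E_\vartheta\|\tilde\theta_n-\vartheta\|^2:\ \vartheta\in\B,\ \|\vartheta-\theta\|\le\delta_n\big\}.
\end{equation}
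For $\delta_n=0$ this is the risk function of $\tilde\theta_n$. The following theorem is the principal result.

\begin{Theorem}\label{th1}
For every $\eta>0$ there exist statistics $\hat\theta\in\R^p$ and $\hat\tau>0$ based on $\lfloor(1+\eta)n\rfloor$ observations, a random seed $\omega$ independent of the data, and maps $\psi$, such that for every sequence $\theta_n\in\B$
\begin{equation}\label{th1a}
\mathcal L\big(\omega,\ \sqrt n(\hat\theta-\theta_n)/\hat\tau\big)\ \lhd\ \mathcal L(\omega)\otimes\N_p(0,I_p),
\end{equation}
and, with probability tending to one,
\begin{equation}\label{th1b}
1+\|\psi(\hat\theta,\hat\tau,\omega)-\theta_n\|^2-\eta\ \le\ \hat\tau^2\ \le\ 1+r_n(\theta_n)+\eta .
\end{equation}
\end{Theorem}

The right inequality in \eqref{th1b} holds at every parameter value, so $\hat\tau$ inherits any adaptivity of $\tilde\theta_n$. The left inequality says that the reduction loses no accuracy. Thus every estimator is asymptotically dominated, up to $\eta$, by a denoiser applied to a normal vector whose variance obeys the state evolution inequality.

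We turn to optimality. Let $\Theta_n\subset\B$ be arbitrary nonempty sets, and put
\[
R_N(\Theta_n):=\inf_{\tilde\theta_N}\sup_{\theta\in\Theta_n}\E_\theta\|\tilde\theta_N-\theta\|^2,
\qquad R(\alpha):=\limsup_{n\to\infty}R_{\lfloor\alpha n\rfloor}(\Theta_n).
\]
Fix $\delta_n\to0$ with $\sqrt n\,\delta_n\to\infty$. Call $\tau^2$ \emph{attainable} if there are statistics $\hat\theta,\hat\tau$ based on $n$ observations such that, along every sequence with $\operatorname{dist}(\theta_n,\Theta_n)\le\delta_n$, the vector $\sqrt n(\hat\theta-\theta_n)/\hat\tau$ is contiguously normal and $\Pb(\hat\tau\le\tau)\to1$. The neighbourhood allows the structure to hold only approximately. Like regularity in classical efficiency theory, it also excludes superefficiency. Let $\tau_*^2$ be the infimum of the attainable values.

\begin{Theorem}\label{th2}
If $p\to\infty$, then
\[
1+R(1+)\ \le\ \tau_*^2\ \le\ 1+R(1-).
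\]
In particular, $\tau_*^2=1+R(1)$ whenever the monotone function $R$ is continuous at $1$.
\end{Theorem}

The method also yields the replica formula with no assumption on the prior beyond boundedness. Define
\[
L(v):=\tfrac12(v-1-\log v),\qquad 0<v\le1 .
\]
For a prior $\pi$, let $D_\theta(t)$ be the Kullback--Leibler divergence of $\N_p(\theta,I_p/t)$ from the mixture $\int\N_p(\vartheta,I_p/t)\,\pi(\mathrm d\vartheta)$.

\begin{Theorem}\label{th3}
Uniformly in $p$ and in the prior $\pi$ on $\B$, the mutual information satisfies
\[
\frac1n I(\theta;\X,Y)=\int\min_{0<v\le1}\Big\{\frac1nD_\theta(nv)+L(v)\Big\}\,\pi(\mathrm d\theta)+o(1).
\]
\end{Theorem}

In the usual formula the minimum stands outside the integral. Placing it inside accommodates mixtures of unlike priors. The theorem covers, for instance, independent coefficients $\beta_j$ of size $O(p^{-1/2})$ under a KMS design.

\begin{Remark}
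Theorem~\ref{th1} asserts contiguity, and we do not claim convergence of the joint law in total variation. The construction uses $\tilde\theta_n$ only through its risk function, and we make no claim of computational efficiency.
\end{Remark}

\section{Properties of the statistic $\X'Y$}\label{sec:xy}

Let $(\X,Y)$ be a block of $b$ observations. Given a \emph{pilot} $\vartheta\in\B$ and a \emph{level} $a\ge1$, put $\hat\varepsilon:=Y-\X\vartheta$. The block is \emph{accepted} if $\|\hat\varepsilon\|^2\le ab$, and is then converted into
\begin{equation}\label{V}
V:=\vartheta+\frac{\X'\hat\varepsilon}{b}+\frac{\sqrt{ab-\|\hat\varepsilon\|^2}}{b}\,G,
\end{equation}
where $G\sim\N_p(0,I_p)$ is drawn independently.

\begin{Proposition}\label{conv}
Let $\theta,\vartheta\in\B$ be fixed and $Q:=\N_p(\theta,aI_p/b)$.
\begin{enumerate}
\item[\rm(i)] For every measurable $g:\R^p\to[0,1]$ and every $x>0$,
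\[
\E\big[g(V)\mathbf 1_{\rm accepted}\big]\le C/x+C\mathrm e^{x}\Big(\int g\dd Q\Big)^{1/2}.
\]
\item[\rm(ii)] Let $\gamma>0$. If $1+\|\theta-\vartheta\|^2\le a-\gamma$, the probability of rejection is at most $C/(\gamma^2b)$. If $1+\|\theta-\vartheta\|^2\ge a+\gamma$, the same bound holds for the probability of acceptance.
\end{enumerate}
\end{Proposition}

\begin{proof}
Put $h=\theta-\vartheta$, $\nu=1+\|h\|^2$ and $W=\|\hat\varepsilon\|^2/(b\nu)\sim\chi_b^2/b$. Part (ii) is Chebyshev's inequality.

Given $\hat\varepsilon$, the rows of $\X$ are independent with laws $\N_p(\hat\varepsilon_ih/\nu,\ I_p-hh'/\nu)$. This is the conditional form of Proposition 3.1(iii) of Jokubaitis and Leipus (2022). On acceptance it gives
\[
V\mid\hat\varepsilon\ \sim\ \N_p\big(\theta+(W-1)h,\ (aI_p-Whh')/b\big).
\]
So $\sqrt{b/a}\,(V-\theta)$ is conditionally standard normal on $h^\perp$. Its independent component along $h$ has mean $z=\sqrt{b/a}\,(W-1)\|h\|$ and variance $s=1-W\|h\|^2/a$. Since $W\nu\le a$, we have $1/\nu\le s\le1$. The conditional likelihood ratio with respect to $Q$ therefore has second moment
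\[
\frac{\exp(z^2/(2-s))}{\sqrt{s(2-s)}}\le\sqrt\nu\,\mathrm e^{z^2}.
\]
Apply the Cauchy--Schwarz inequality on $\{z^2\le x\}$, and use $\Pb(z^2>x)\le2\|h\|^2/x$.
\end{proof}

The relation $\lhd$ is transitive and is preserved by sums of boundedly many measures on its left side. It is also preserved when the same sub-Markov kernel is applied to both sides. The reason is that, for $0\le g_n\le1$, the convergence $\int g_n\dd Q_n\to0$ implies $\int g_n\dd P_n\to0$.

\section{Some auxiliary lemmas}\label{sec:aux}

In this section the rates in all $o(\cdot)$ terms depend only on $B$.

For an integer $j\ge0$ and a real $t\ge0$, let $\Hy(j,t)$ be the experiment consisting of $j$ regression observations and the process $(s\theta+G_s)_{s\le t}$, where $G_s$ is an independent standard Brownian motion in $\R^p$. By sufficiency, the process is equivalent to one vector $Z\sim\N_p(\theta,I_p/t)$, which we call a normal observation of \emph{precision} $t$. An estimator for $\Hy(j,t)$ can be used in any experiment with larger $j$ and $t$.

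Fix a prior on $\B$. Let $h=h(j,t)$ be $\theta$ minus its posterior mean. Let $h^*$ be the same quantity for an independent draw $\theta^*$ from the posterior. Define
\[
m(j,t):=\E\|h\|^2,\qquad d(j,t):=\E\big|\|h\|^2-m(j,t)\big|+\big(\E(h'h^*)^2\big)^{1/4}.
\]
Thus $m\le B^2$, and $m$ is nonincreasing in both arguments. Let $\Lambda(j,t)$ be the log-likelihood ratio of the law of the data under $\theta$ to their marginal law. Put
\[
f_\theta(j,t):=\E_\theta\Lambda(j,t),\qquad I(j,t):=\E\Lambda(j,t).
\]
Then $I$ is the mutual information and $f_\theta(0,t)=D_\theta(t)$. A subscript shows the prior when needed.

We use the following standard identities of Gaussian filtering (Guo et al., 2005; Liptser and Shiryaev, 2001):
\begin{gather}
\partial_tI=m/2,\qquad \partial_tm=-\E(h'h^*)^2,\label{immse}\\
\Lambda(j,t+w)-\Lambda(j,t)=\frac12\int_t^{t+w}\|h(j,s)\|^2\dd s+\int_t^{t+w}h(j,s)'\dd G_s.\label{ito}
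\end{gather}
For a new predictor $x$ and a new error $\varepsilon_0$, let $i(\lambda)$ be the mutual information between $\theta$ and $\sqrt\lambda\,x'\theta+\varepsilon_0$, given $x$ and the data of $\Hy(j,t)$. Apply Lemma~\ref{one} to $\sqrt\lambda\,h$ conditionally on these data, and then use Jensen's inequality. With $m=m(j,t)$ and $1\le\lambda\le2$, this gives
\begin{equation}\label{inc}
\tfrac12\log(1+\lambda m)-Cd(j,t)\ \le\ i(\lambda)\ \le\ \tfrac12\log(1+\lambda m).
\end{equation}
Note that $i(1)=I(j+1,t)-I(j,t)$. Finally, $\log y\le y-1$ implies
\begin{equation}\label{tangent}
\tfrac12\log(1+m)\le vm/2+L(v),\quad\text{with equality for } v=1/(1+m).
\end{equation}

\begin{Lemma}\label{upper}
For every prior on $\B$ and all $N\le3n$, $u\ge0$, $0<v\le1$,
\[
I(N,u)\le I(0,u+Nv)+NL(v)+C\sqrt n .
\]
\end{Lemma}

\begin{proof}
Let $\bar I(j,t)$ be the average of $I(j,\cdot)$ over $[t,t+\sqrt n]$. By \eqref{immse}, $|\bar I-I|\le C\sqrt n$ and $\partial_t^2\bar I\ge-C/\sqrt n$. Averaging \eqref{inc} and \eqref{tangent}, we obtain
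\[
\bar I(j+1,t)\le\bar I(j,t)+v\,\partial_t\bar I(j,t)+L(v)\le\bar I(j,t+v)+L(v)+C/\sqrt n .
\]
Iterate this $N$ times.
\end{proof}

The reverse inequality needs $d$ to be small, which fails for general priors. The next lemma splits any prior into parts for which $d$ is small on average.

\begin{Lemma}\label{cells}
There is a sequence $\zeta_n\to0$, depending only on $B$, with the following property for large $n$. Given a prior $\pi$, the ball $\B$ can be partitioned into at most $n^{1/8}$ cells so that, for every Borel subset $S$ of a cell with $\pi(S)\ge n^{-1/2}$, the prior $\mu=\pi(\cdot\mid S)$ satisfies
\begin{gather}
|I_\mu(j,t)-f_\theta(j,t)|\le\zeta_nn\qquad(\theta\in S,\ j\le3n,\ t\le5n),\label{cella}\\
\int_0^{4n}d_\mu(j,t)\dd t\le\zeta_nn\qquad(j\le3n).\label{hom}
\end{gather}
Here $f_\theta$ is computed under $\pi$.
\end{Lemma}

A prior satisfying \eqref{hom} will be called \emph{homogeneous}.

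\begin{proof}
Step 1. We have $f_\theta(0,0)=0$, and $0\le\partial_tf_\theta\le2B^2$ by \eqref{ito}. The increment of $f_\theta$ in $j$ is the expected divergence of $\N(x'\theta,1)$ from the posterior mixture of the laws $\N(x'\theta^*,1)$. By convexity it also lies in $[0,2B^2]$.

Put $q=(\log n)^{-1/3}$. Evaluate $f_\theta$ on a grid of mesh $\lceil qn\rceil$ in $[0,3n]\times[0,5n]$, and round the values to multiples of $qn$. Let the cells be the sets of $\theta$ that give the same rounded values. There are at most $(C/q)^{C/q^2}\le n^{1/8}$ cells. Within a cell, the functions $f_\theta$ differ by at most $Cqn$.

Step 2. With $u=\theta^*-\theta$ and $g=G_t/\sqrt t$,
\[
\Lambda_\pi=-\log\int\exp\Big(\tfrac12\|\varepsilon\|^2-\tfrac12\|\varepsilon-\X u\|^2+\sqrt t\,g'u-\tfrac t2\|u\|^2\Big)\pi(\mathrm d\theta^*).
\]
The gradient in $(\varepsilon,\X,g)$ is minus the posterior average of $(\X u,\ (\varepsilon-\X u)u',\ \sqrt t\,u)$. When $\theta\sim\pi$, the data have the same joint law with $\theta^*$ as with $\theta$. Hence $\E\|\varepsilon-\X u\|^2=\E\|Y-\X\theta^*\|^2=j$, and $\E\|\X u\|^2\le4j$. The Gaussian Poincar\'e inequality gives
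\[
\int\operatorname{Var}_\theta(\Lambda_\pi)\,\pi(\mathrm d\theta)\le4j+4B^2(j+t)\le Cn .
\]
Since $\mu\le\sqrt n\,\pi$, it follows that $\E_\mu|\Lambda_\pi-f_\theta|\le Cn^{3/4}$.

The difference $\Lambda_\pi-\Lambda_\mu$ is the log-likelihood ratio of the marginal law under $\mu$ to that under $\pi$. It is at most $\frac12\log n$, and its negative part has mean at most $1$ under $\mu$. Together with Step 1, this proves \eqref{cella} with the bound $Cqn$, and also
\begin{equation}\label{conc}
\E_\mu|\Lambda_\mu(j,t)-I_\mu(j,t)|\le Cqn .
\end{equation}

Step 3. Work under $\mu$, suppress $j$, and put $w=n\sqrt q$. By \eqref{ito} and \eqref{conc},
\[
\E\Big|\frac1w\int_t^{t+w}\big(\|h(s)\|^2-m(s)\big)\dd s\Big|\le C\sqrt q\qquad(t\le4n).
\]
The posterior mean is a martingale, so $\E\|h(s)-h(t)\|^2=m(t)-m(s)$ for $s\ge t$. As $\|h\|\le2B$, we get
\[
\E\big|\|h(t)\|^2-m(t)\big|\le C\sqrt q+C\sqrt{m(t)-m(t+w)}.
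\]
Now $\int_0^\infty(m(t)-m(t+w))\dd t\le B^2w$, and $\int_0^\infty\E(h'h^*)^2\dd t\le B^2$ by \eqref{immse}. H\"older's inequality yields \eqref{hom} with $\zeta_n=Cq^{1/4}$.
\end{proof}

The following lemma is the core of the argument. It says that regression observations can be traded for normal ones at the constant rate $1/(1+e)$ without raising the error $e$.

\begin{Lemma}\label{path}
Let the prior be homogeneous and $n\le N\le3n$. There is $e\in[0,B^2]$ such that, with $v=1/(1+e)$:
\begin{enumerate}
\item[\rm(i)] $I(N,0)=I(0,Nv)+NL(v)+o(n)$;
\item[\rm(ii)] for each $j\le N$ there are $\tilde\jmath=j+o(n)$ and $\tilde t=(N-j)v+o(n)$ with $m(\tilde\jmath,\tilde t)=e+o(1)$;
\item[\rm(iii)] for each $j\le N$ there is $t=(N-j)v+o(n)$ with $m(j,t)\le e+o(1)$ and $d(j,t)=o(1)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
For $0\le u\le n\sqrt{\zeta_n}$ put $t_{N-1}=u$ and define recursively
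\[
v_j=\frac1{1+m(j,t_j)},\qquad t_{j-1}=t_j+v_j,\qquad j=N-1,\dots,0 .
\]
All $t_j$ lie in $[0,4n]$. Since $m$ is nonincreasing in $t$, we have $t_j(u_2)-t_j(u_1)\ge u_2-u_1$ for $u_2\ge u_1$. Therefore \eqref{hom} gives $\int d(j,t_j(u))\dd u\le\zeta_nn$ for each $j$. We may thus fix $u$ so that
\begin{equation}\label{dsum}
\sum_{j<N}d(j,t_j)\le3n\sqrt{\zeta_n}.
\end{equation}
By \eqref{inc}, the equality case of \eqref{tangent} and the concavity of $I(j,\cdot)$,
\begin{align*}
I(j+1,t_j)&\ge I(j,t_j)+v_jm(j,t_j)/2+L(v_j)-Cd(j,t_j)\\
&\ge I(j,t_{j-1})+L(v_j)-Cd(j,t_j).
\end{align*}
Let $v$ be the average of the $v_j$, and let $e=1/v-1$. Sum over $j$ and use $L''\ge1/2$ to get
\[
I(N,u)\ge I(0,u+Nv)+NL(v)+\frac14\sum_{j<N}(v_j-v)^2-o(n).
\]
Since $u=o(n)$, comparison with Lemma~\ref{upper} proves (i). It also shows that $\sum_j(v_j-v)^2=o(n)$. Consequently $t_j=(N-j)v+o(n)$ uniformly in $j$, and $\sum_j|m(j,t_j)-e|=o(n)$. So every $j\le N$ is within $o(n)$ of an index $\tilde\jmath$ whose term in the last sum is $o(1)$. This is (ii), with $\tilde t=t_{\tilde\jmath}$.

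By \eqref{inc}, $|I(j,\cdot)-I(\tilde\jmath,\cdot)|\le C|j-\tilde\jmath|$. Comparing the increments of these two concave functions over $[\tilde t,\tilde t+w]$ gives
\[
m(j,\tilde t+w)\le m(\tilde\jmath,\tilde t)+C|j-\tilde\jmath|/w .
\]
Choose $w=o(n)$ with $|j-\tilde\jmath|+\zeta_nn=o(w)$. By \eqref{hom}, some $t\in[\tilde t+w,\tilde t+2w]$ has $d(j,t)\le\zeta_nn/w$. This proves (iii).
\end{proof}

\section{Proof of the main results}\label{sec:proofs}

We first remove the prior from Lemma~\ref{path}. Fix an integer $K\ge2$ and set
\begin{gather*}
b=\lceil n/K\rceil,\qquad N=(K+1)b,\qquad a_0=B^2+2,\qquad \gamma=\frac1{8a_0(K+1)},\\
\mathcal A=\{1+\gamma,1+2\gamma,\dots\}\cap[1,a_0],\qquad t_{a,k}=\frac b{a_0}+\frac{kb}a .
\end{gather*}
The finite set $\mathcal A$ does not depend on $n$.

\begin{Lemma}\label{unif}
There exist a seed $\omega$ and $\B$-valued estimators $\psi_{a,k}$ in $\Hy(N-kb,t_{a,k})$, for $a\in\mathcal A$ and $0\le k\le K+1$, which depend on $\omega$ and have the following property. For every sequence $\theta_n\in\B$ there are $a_n=a_n(\omega)\in\mathcal A$ such that $a_n\le1+r_n(\theta_n)+4\gamma$ and, for all $a$ and $k$,
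\[
\Pb_{\theta_n}\big(a_n=a,\ 1+\|\psi_{a,k}-\theta_n\|^2>a-\gamma\big)\to0 .
\]
\end{Lemma}

\begin{proof}
Step 1. Let $T$ be a finite $1/n$-net of $\B$. Moving $\theta_n$ to its nearest point of $T$ changes the law of each experiment by $o(1)$ in total variation, and changes the loss by $O(1/n)$. If we also enlarge $\delta_n$ by $1/n$, the value \eqref{rn} does not increase. So it suffices to treat $\theta_n\in T$ and $\delta_n>0$, with $a-3\gamma/2$ in place of $a-\gamma$.

Let $\kappa_n\to0$ be a sequence to be specified. Call $S\subset T$ \emph{good} if there are a level $a\in\mathcal A$ with $a\le1+\min_Sr_n+4\gamma$ and $\B$-valued estimators $\phi_k$ in $\Hy(N-kb,\ t_{a,k}-b/(2a_0))$ such that
\[
\Pb_\theta\big(1+\|\phi_k-\theta\|^2>a-7\gamma/4\big)\le2\kappa_n\qquad(\theta\in S,\ 0\le k\le K+1).
\]

Step 2. We show that, for large $n$, every prior $\pi$ on $T$ gives mass at least $n^{-1/2}/2$ to some good set. Split each cell of Lemma~\ref{cells} into at most $n^{1/4}$ parts on which $\min(r_n,B^2)$ varies by $o(1)$. The heaviest part $S_0\subset T$ has mass at least $n^{-1/2}$, so $\mu=\pi(\cdot\mid S_0)$ is homogeneous. Let $e$ be given by Lemma~\ref{path}.

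Part (ii) of that lemma, with $j=N-\lfloor b/2\rfloor$, gives $\tilde\jmath\ge n$ and $\tilde t\ge n\sqrt{\delta_n}$. Lemma~\ref{perturb} then shows that $e\le\max_{S_0}r_n+o(1)$. Since also $e\le B^2$, we have $e\le\min_{S_0}r_n+o(1)$. Take $a\in\mathcal A$ with $1+e+2\gamma\le a\le1+e+3\gamma$.

Part (iii), with $j=N-kb$, supplies a precision
\[
t=\frac{kb}{1+e}+o(n)\le\frac{kb}a+3\gamma N+o(n)\le t_{a,k}-\frac b{2a_0}.
\]
Let $\phi_k$ be the posterior mean under $\mu$ in $\Hy(j,t)$. Because $m(j,t)\le e+o(1)$ and $d(j,t)=o(1)$,
\[
\sum_k\Pb_\mu\big(\|\phi_k-\theta\|^2>e+\gamma/4\big)\le\kappa_n
\]
for a sequence $\kappa_n\to0$ that depends only on $B$ and $K$. This fixes $\kappa_n$. By Markov's inequality, a subset of $S_0$ of $\mu$-measure at least $1/2$ is good.

Step 3. Apply von Neumann's minimax theorem to the finite game with payoff $\mathbf 1_{\{\theta\in S\}}$. It gives a distribution on good sets under which each $\theta\in T$ is covered with probability at least $n^{-1/2}/2$. Fix a level and estimators for each good set. Let $\omega$ consist of $n$ independent sets from this distribution and one standard normal vector. With probability tending to one, some drawn set contains $\theta_n$. Let $a_n$ be the level of the first such set, and let $a_n=1+\gamma$ if there is none.

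To define $\psi_{a,k}$, use the normal vector in $\omega$ to split the normal observation into independent ones, $Z_1$ and $Z_2$, of precisions $t_{a,k}-s$ and $s=b/(2a_0)$. List the vector $0$ and the estimates $\phi_k$ of all drawn sets of level $a$, computed from $Z_1$ and the regression data. Let $\psi_{a,k}$ be the listed vector nearest to $Z_2=\theta+s^{-1/2}G$. Its squared error exceeds the smallest one in the list by at most $4s^{-1/2}\max_\phi|G'\phi|$. The list has at most $n+1$ members and is independent of $G$. Hence the expected excess is at most $C\sqrt{(\log n)/s}\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
We may assume $\eta\le1$. Take $K\ge4a_0/\eta$. For large $n$ the sample contains disjoint blocks $\mathcal D_0,\dots,\mathcal D_{K+2}$ of size $b$. For each $a\in\mathcal A$ run the following procedure, and stop the run as soon as a block is rejected.
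\begin{enumerate}
\item Convert $\mathcal D_0$ by \eqref{V}, with pilot $0$ and level $a_0$. Call the result $Z_0$.
\item For $k=0,\dots,K$, compute $\vartheta_k=\psi_{a,k}(\omega,Z_k,\mathcal D_{k+2},\dots,\mathcal D_{K+2})$. Convert $\mathcal D_{k+1}$ into $V$ with pilot $\vartheta_k$ and level $a$, and put
\[
Z_{k+1}=\big(t_{a,k}Z_k+(b/a)V\big)\big/t_{a,k+1}.
\]
\item Compute $\vartheta_{K+1}=\psi_{a,K+1}(\omega,Z_{K+1})$. The run succeeds if $\mathcal D_{K+2}$ is accepted with this pilot and level $a$.
\end{enumerate}
Let $\hat a$ be the smallest level whose run succeeds. Take $\hat\theta=Z_{K+1}$ from that run, $\hat\tau^2=n/t_{\hat a,K+1}$, and $\psi=\vartheta_{K+1}$. Since $\hat\tau$ determines $\hat a$, the vector $\psi$ is a function of $(\hat\theta,\hat\tau,\omega)$. If no run succeeds, the outputs are arbitrary.

Step 1: the law of a run. Fix $a$. Let $P_k$ be the law of the state
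\[
(\omega,Z_k,\mathcal D_{k+1},\dots,\mathcal D_{K+2}),
\]
restricted to the event that the run reaches it. Let $Q_k$ be the law under which these components are independent, with $Z_k\sim\N_p(\theta_n,I_p/t_{a,k})$ and the others distributed as originally. We claim that
\begin{equation}\label{chain}
P_k\lhd Q_k,\qquad k=0,\dots,K+1 .
\end{equation}
Let $M_k$ be the sub-Markov kernel that carries one state to the next. Under $Q_k$, the block $\mathcal D_{k+1}$ is independent of the other components, and these determine $\vartheta_k$. Condition on them, apply Proposition~\ref{conv}(i), and use Jensen's inequality. For every event $A$ and every $x>0$ this gives
\[
(Q_kM_k)(A)\le C/x+C\mathrm e^xQ_{k+1}(A)^{1/2}.
\]
Hence $Q_kM_k\lhd Q_{k+1}$. The same argument gives $P_0\lhd Q_0$. By induction, $P_{k+1}=P_kM_k\lhd Q_kM_k\lhd Q_{k+1}$, which proves \eqref{chain}. In the actual run $\vartheta_k$ does depend on $\mathcal D_{k+1}$, through the earlier pilots. The argument uses independence only under $Q_k$.

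Step 2: some run succeeds. By Proposition~\ref{conv}(ii), $\mathcal D_0$ is accepted with probability tending to one. Consider the event that $a_n(\omega)=a$ and $\mathcal D_{k+1}$ is rejected. Its $Q_k$-probability tends to zero by Lemma~\ref{unif} and Proposition~\ref{conv}(ii). By \eqref{chain}, so does its $P_k$-measure. There are boundedly many pairs $(a,k)$. So, with probability tending to one, the run of level $a_n$ succeeds, and then
\[
\hat\tau^2\le\hat a\le a_n\le1+r_n(\theta_n)+4\gamma .
\]
This is the right inequality in \eqref{th1b}.

Step 3: conclusion. Up to a measure of mass $o(1)$, the law in \eqref{th1a} is bounded by the sum over $a\in\mathcal A$ of the images of $P_{K+1}$ under $(\omega,\sqrt{t_{a,K+1}}(Z_{K+1}-\theta_n))$. Thus \eqref{th1a} follows from \eqref{chain}.

Next, consider the event that $\mathcal D_{K+2}$ is accepted while $1+\|\vartheta_{K+1}-\theta_n\|^2\ge a+\gamma$. It is negligible under $Q_{K+1}$ by Proposition~\ref{conv}(ii), and hence under $P_{K+1}$. Finally, $t_{a,K+1}\le(K+2)b/a$ gives $\hat\tau^2\ge\hat a-3a_0/K$ for large $n$. Since $3a_0/K+\gamma\le\eta$, the left inequality in \eqref{th1b} follows.
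\end{proof}

The next proof uses a standard fact about \emph{validation}. Suppose we have $\mathrm e^{o(n)}$ candidates in $\B$ and an independent sample whose size is proportional to $n$. Then the candidate with the least residual sum of squares has expected squared error within $o(1)$ of the best candidate's. This follows from chi-square tail bounds and a union bound.

\begin{proof}[Proof of Theorem \ref{th2}]
For the upper bound, take $\alpha<1$ and $\eta>0$ with $(1+\eta)\alpha\le1$. Apply Theorem~\ref{th1}, with radius $B+1$, to a nearly minimax estimator based on $\lfloor\alpha n\rfloor$ observations. After rescaling $\hat\tau$, we find that $(1+R(\alpha)+2\eta)/\alpha$ is attainable. Let $\eta\downarrow0$ and $\alpha\uparrow1$.

For the lower bound, let $\tau^2$ be attainable. Fix $\alpha>1$ and put $M=\lfloor\alpha n\rfloor$, $N=\lfloor(1+\alpha)n/2\rfloor$ and $R_M=R_M(\Theta_n)$. Choose $k\to\infty$ with $k<p$, $k\le\log n$ and $k=o(n\delta_n^2)$. Write $\theta=(\theta^{(1)},\theta^{(2)})\in\R^k\times\R^{p-k}$ and, accordingly, $\X=(\X_1,\X_2)$.

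Step 1: a homogeneous prior with large risk. Take a finite set $T\subset\B$, within Hausdorff distance $1/n$ of $\Theta_n$, on which $\theta^{(1)}$ takes at most $(Cn^2)^k$ values. As in Lemma~\ref{unif}, this replacement changes the minimax risk by $o(1)$. Let $\pi$ be a least favourable prior on $T$ for $M$ observations. Condition on $\theta^{(1)}$, and partition each conditional law of $\theta^{(2)}$ by Lemma~\ref{cells}. This gives $\mathrm e^{o(n)}$ classes. Those of conditional mass below $n^{-1/2}$ have total mass at most $n^{-3/8}$.

Compute the posterior mean of each class from $N$ observations, and choose among them by validation on the other $M-N$. The Bayes risk of this rule is at least $R_M-o(1)$. Hence there are $s_0\in\R^k$ and a homogeneous prior $\mu$ on $\R^{p-k}$ such that $\{s_0\}\times\operatorname{supp}\mu\subset T$ and
\[
m_\mu(N,0)\ge R_M-o(1).
\]

By \eqref{hom} there is $t=o(n)$ with $d_\mu(n-1,t)=o(1)$. Write $m=m_\mu(n-1,t)$. The loss of the posterior mean in $\Hy(n-1,t)$ is then $m+o_P(1)$. Given $N$ regression observations, convert $N-n+1$ of them by \eqref{V}, with pilot $0$ and level $B^2+2$. Add noise to lower the precision to $t$, and apply this posterior mean. By Proposition~\ref{conv}, its loss is still $m+o_P(1)$. The loss is bounded, so $m_\mu(N,0)\le m+o(1)$. Therefore
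\begin{equation}\label{mlow}
m\ge R_M-o(1).
\end{equation}

Step 2: Fisher information. Let $\theta^{(1)}=s_0+s$ and $\theta^{(2)}\sim\mu$. Suppose that, besides $n$ regression observations, we see a normal observation $Z$ of $\theta^{(2)}$ with precision $t$. With $\theta^{(2)}$ integrated out, the score for $s$ is $\X_1'\bar\varepsilon$, where
\[
\bar\varepsilon=\E\big[\varepsilon\mid\X_2,\ Z,\ \X_2\theta^{(2)}+\varepsilon\big]
\]
is independent of $\X_1$. The Fisher information is thus $JI_k$, where $J=\E\|\bar\varepsilon\|^2=n\E\bar\varepsilon_n^2$.

The number $1-\E\bar\varepsilon_n^2$ is the Bayes risk for the $n$th coordinate of $\X_2\theta^{(2)}$. By the first identity in \eqref{immse}, applied to this scalar, it equals $2i'(1)$, with $i$ taken at $(n-1,t)$. The function $i$ is concave. So \eqref{inc} gives, for $0<x\le1$,
\[
2i'(1)\ge\frac{2(i(1+x)-i(1))}x\ge\frac m{1+m}-Cx-\frac{Cd_\mu(n-1,t)}x .
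\]
Let $x\to0$ slowly and use \eqref{mlow}. We obtain $J/n\le1/(1+R_M)+o(1)$.

Step 3: the van Trees inequality. Fix $A>0$. Give the coordinates of $s$ independent cosine-squared densities on $[-A/\sqrt n,A/\sqrt n]$. Each has Fisher information at most $10n/A^2$. By the van Trees inequality (Gill and Levit, 1995), every estimator $\hat s$ satisfies
\[
\E\|\hat s-s\|^2\ge\frac k{J+10n/A^2}.
\]
For large $n$, all parameter values involved lie within $\delta_n$ of $\Theta_n$. Let $\hat s$ be the projection of $\hat\theta^{(1)}-s_0$ onto the cube $[-A/\sqrt n,A/\sqrt n]^k$. Since $k\to\infty$, attainability implies that, for each $x>0$,
\[
\Pb\big(\|\hat s-s\|^2>(1+x)k\tau^2/n\big)\to0 .
\]
The convergence is uniform, because it holds along every sequence of such parameters. Also $\|\hat s-s\|^2\le4A^2k/n$ always. Hence $\E\|\hat s-s\|^2\le k(\tau^2+o(1))/n$, and therefore
\[
\tau^2\ge\Big(\frac1{1+R(\alpha)}+\frac{10}{A^2}\Big)^{-1}.
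\]
Let $A\to\infty$ and $\alpha\downarrow1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Let $S$ range over the cells of Lemma~\ref{cells}, and let $I_S$ denote the information under $\pi(\cdot\mid S)$. By the chain rule, $I_\pi(n,0)=\sum_S\pi(S)I_S(n,0)+O(\log n)$. If $\pi(S)\ge n^{-1/2}$, then Lemma~\ref{upper}, Lemma~\ref{path}(i) and \eqref{cella} give, for every $\theta\in S$,
\[
I_S(n,0)=\min_v\{I_S(0,nv)+nL(v)\}+o(n)=\min_v\{D_\theta(nv)+nL(v)\}+o(n).
\]
The remaining cells have total mass at most $n^{-3/8}$. On them, both $I_S(n,0)$ and the last minimum lie in $[0,Cn]$.
\end{proof}

\section{Approximate sparsity: an example}\label{sec:example}

Let $\Theta_n$ consist of those $\theta=\Sigma^{1/2}\beta/\sigma_\varepsilon$ in $\B$ for which $\beta$ has at most $k\le p$ nonzero entries. Its $\delta_n$-neighbourhood consists of approximately sparse vectors, all of whose entries may be nonzero. The matrix $\Sigma$ is arbitrary.

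\begin{Corollary}\label{cor}
Let $p/n\to c\in(0,\infty)$ and $k/n\to s$.
\begin{enumerate}
\item[\rm(i)] If $s=0$, then $\tau_*^2=1$.
\item[\rm(ii)] If $0<s<1$, then $\tau_*^2\le1+(16\cdot2^c)^{2/(1-s)}$, whatever the value of $B$.
\item[\rm(iii)] If $s>1$, then $\tau_*^2\ge1+B^2(1-1/s)$.
\end{enumerate}
\end{Corollary}

\begin{proof}
By Theorem~\ref{th2} it suffices to bound $R(\alpha)$ for $\alpha$ near $1$. Put $N=\lfloor\alpha n\rfloor$. The set $\Theta_n$ is a union of $\binom pk$ balls of dimension $k$.

(i) For each $x\in(0,1)$, the set $\Theta_n$ has an $x$-net with at most $\binom pk(3B/x)^k=\mathrm e^{o(n)}$ points. Validation gives $R(\alpha)\le x^2$.

(ii) Let $s<\alpha<1$. Take a maximal $1$-separated subset of each ball, and minimize the residual sum of squares over their union. With probability tending to one, this sum is at most $3N$ at the point nearest to $\theta$. For $x\ge2$, at most $2^p(5x)^k$ points lie at distance between $x$ and $2x$ from $\theta$. At each of them, the sum is at most $3N$ with probability no more than
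\[
\Pb(\chi^2_N\le3N/x^2)\le(3/x)^N .
\]
Sum these bounds over $x=2^ix_0$, $i\ge0$, where $x_0^{\alpha-s}=16\cdot2^c$. The total tends to zero, so $R(\alpha)\le x_0^2$.

(iii) Let $1<\alpha<s$, and let $\theta$ be uniform on the sphere of one of the balls. The posterior is symmetric under a change of sign of the component of $\theta$ in the kernel of $\X$ restricted to the span of that ball. The Bayes risk is therefore at least $B^2(1-N/k)$.
\end{proof}

Case (i) contains the example $\beta_j=j^{-1}$ with a KMS design of Jokubaitis and Leipus (2022): take $k=\lceil\sqrt n\rceil$, $\delta_n=n^{-1/5}$ and $B$ large. In the original units, the factor $\sigma_\varepsilon^2+\beta'\Sigma\beta$ in \eqref{means} falls to $\sigma_\varepsilon^2$. In this case sample splitting would also suffice.

Cases (ii) and (iii) show that the variance stays bounded as the signal grows when $s<1$, and does not when $s>1$. By comparison, for $\Sigma=I_p$ and $c>1$, the worst-case risk of the Lasso is unbounded above the Donoho--Tanner curve, which lies strictly below $s=1$ (Donoho et al., 2011). The same is then true of the variance of the debiased Lasso.

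Finally, for $k=p$ there is no sparsity, and $\tau_*^2$ is explicit. Dicker (2016) shows that ridge regression is asymptotically minimax on the sphere $\|\theta\|=B$, with limiting risk equal to the positive root $r$ of
\[
cr^2+(c+B^2-cB^2)r=cB^2 .
\]
The risk of ridge regression increases with $\|\theta\|$, so the same limit holds on $\B$. It is continuous in $c$, and Theorem~\ref{th2} gives $\tau_*^2=1+r$.

\appendix
\section{Appendix: technical lemmas}

\begin{Lemma}\label{one}
Let $h$ be a bounded random vector and $h^*$ an independent copy. Let $y=x'h+\varepsilon_0$, where $x\sim\N_p(0,I_p)$ and $\varepsilon_0\sim\N(0,1)$ are independent of each other and of $(h,h^*)$. Then, for every $m\ge0$,
\[
\tfrac12\log(1+m)-(1+m)\E\big|\|h\|^2-m\big|-\sqrt{2\E|h'h^*|}\ \le\ I(h;x,y)\ \le\ \tfrac12\log(1+\E\|h\|^2).
\]
\end{Lemma}

\begin{proof}
The upper bound holds because the normal law maximizes entropy for a given second moment.

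For the lower bound, let $A=\{|\|h\|^2-m|\le1/2\}$, and let $A^*$ be the same event for $h^*$. If $\Pb(A)=0$, the left side is negative. Otherwise $I(h;x,y)\ge\Pb(A)\,I(h;x,y\mid A)$ by the chain rule. Let $\varphi_s$ be the $\N(0,s)$ density and put
\[
w(u)=\varphi_1(y-x'u)/\varphi_{1+\|u\|^2}(y).
\]
The Donsker--Varadhan inequality, applied to the posterior and the prior, and then Jensen's inequality give
\[
I(h;x,y\mid A)\ge\E[\log w(h)\mid A]-\log\E[w(h^*)\mid A\cap A^*].
\]
Here $\E[\log w(h)\mid h]=\frac12\log(1+\|h\|^2)$.

For fixed $y$, the product of $w(h^*)$ and the density of $x$ is a normal density in $x$. Its mean is $yh^*/(1+\|h^*\|^2)$, and its covariance does not depend on $y$. Put $z=h'h^*/(1+\|h^*\|^2)$. Integrating over $x$ first, we get, for some $s>0$,
\[
\E[w(h^*)\mid h,h^*]=\int\varphi_s\big((1-z)y\big)\dd y=\frac1{|1-z|}.
\]
On $A\cap A^*$ we have $h'h^*\le(\|h\|^2+\|h^*\|^2)/2\le\|h^*\|^2+1/2$. Hence the last expression is at most $1+2|h'h^*|$. Using $\log(1+u)\le\sqrt u$, we obtain
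\[
I(h;x,y)\ge\tfrac12\E\big[\mathbf 1_A\log(1+\|h\|^2)\big]-\sqrt{2\E|h'h^*|}.
\]
The claim follows, since $\log(1+u)$ is $1$-Lipschitz and $\Pb(A^c)\le2\E|\|h\|^2-m|$.
\end{proof}

\begin{Lemma}\label{perturb}
Let $\mu$ be a finitely supported prior on $\B$, and let $0<\delta\le1/2$. Suppose each $\theta$ in its support is within $\delta$ of a point $\theta^\circ\in\B$ at which $\tilde\theta_n$ has risk at most $r$. Then $m_\mu(n,n\sqrt\delta)\le r+C\sqrt\delta$.
\end{Lemma}

\begin{proof}
Let $\mu^\circ$ be the law of $\theta^\circ$, so that $m_{\mu^\circ}(n,0)\le r$. For $t\le n$ put $U=(\X\theta,\sqrt t\,\theta)$, and define $U^\circ$ likewise. Given $\X$, the data of $\Hy(n,t)$ amount to $U+G$. This has the law of the sum of the conditionally independent observations $U^\circ+\sqrt{1-\delta}\,G_1$ and $U-U^\circ+\sqrt\delta\,G_2$. Information is subadditive over such observations and concave in the precision. Hence
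\[
I_\mu(n,t)\le\frac{I_{\mu^\circ}(n,t)}{1-\delta}+\frac{\E\|U-U^\circ\|^2}{2\delta}\le I_{\mu^\circ}(n,t)+C\delta n .
\]
The same bound holds with $U$ and $U^\circ$ interchanged. By \eqref{immse},
\[
\frac t2\,m_\mu(n,t)\le I_\mu(n,t)-I_\mu(n,0)\le\frac t2\,r+C\delta n .
\]
Take $t=n\sqrt\delta$.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborov\'a, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. {\em Proc. Natl. Acad. Sci. USA} 116.

Barbier, J. and Macris, N. (2019). The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. {\em Probab. Theory Related Fields} 174.

Barbier, J., Macris, N., Dia, M. and Krzakala, F. (2020). Mutual information and optimality of approximate message-passing in random linear estimation. {\em IEEE Trans. Inform. Theory} 66.

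Bayati, M. and Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. {\em IEEE Trans. Inform. Theory} 57.

Bellec, P. C. and Zhang, C.-H. (2022). De-biasing the Lasso with degrees-of-freedom adjustment. {\em Bernoulli} 28. arXiv:1902.08885.

Bellec, P. C. and Zhang, C.-H. (2023). Debiasing convex regularized estimators and interval estimation in linear models. {\em Ann. Statist.} 51. arXiv:1912.11943.

Berthier, R., Montanari, A. and Nguyen, P.-M. (2020). State evolution for approximate message passing with non-separable functions. {\em Inf. Inference} 9.

Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. {\em Ann. Statist.} 24.

Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. {\em Ann. Statist.} 50.

Celentano, M., Montanari, A. and Wei, Y. (2023). The Lasso with general Gaussian designs with applications to hypothesis testing. {\em Ann. Statist.} 51. arXiv:2007.13716.

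Celentano, M., Montanari, A. and Wu, Y. (2020). The estimation error of general first order methods. {\em Proc. Conference on Learning Theory}.

Dicker, L. H. (2016). Ridge regression and asymptotic minimax estimation over spheres of growing dimension. {\em Bernoulli} 22.

Donoho, D. L., Maleki, A. and Montanari, A. (2011). The noise-sensitivity phase transition in compressed sensing. {\em IEEE Trans. Inform. Theory} 57.

Gabri\'e, M., Manoel, A., Luneau, C., Barbier, J., Macris, N., Krzakala, F. and Zdeborov\'a, L. (2018). Entropy and mutual information in models of deep neural networks. {\em Adv. Neural Inf. Process. Syst.} 31.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\em Bernoulli} 1.

Guo, D., Shamai, S. and Verd\'u, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. {\em IEEE Trans. Inform. Theory} 51.

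Guo, D. and Verd\'u, S. (2005). Randomly spread CDMA: asymptotics via statistical physics. {\em IEEE Trans. Inform. Theory} 51.

Javanmard, A. and Montanari, A. (2014). Hypothesis testing in high-dimensional regression under the Gaussian random design model: asymptotic theory. {\em IEEE Trans. Inform. Theory} 60. arXiv:1301.4240.

Javanmard, A. and Montanari, A. (2018). Debiasing the Lasso: optimal sample size for Gaussian designs. {\em Ann. Statist.} 46. arXiv:1508.02757.

Jokubaitis, S. and Leipus, R. (2022). Asymptotic normality in linear regression with approximately sparse structure. arXiv:2203.04154.

Li, G. and Wei, Y. (2024). A non-asymptotic distributional theory of approximate message passing for sparse and robust regression. Preprint.

Liptser, R. S. and Shiryaev, A. N. (2001). {\em Statistics of Random Processes I}, 2nd ed. Springer.

Meister, A. (2011). Asymptotic equivalence of functional linear regression and a white noise inverse problem. {\em Ann. Statist.} 39. arXiv:1211.4742.

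Mourrat, J.-C. (2021). Hamilton--Jacobi equations for mean-field disordered systems. {\em Ann. H. Lebesgue} 4.

Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. {\em Ann. Statist.} 24.

Reeves, G. and Pfister, H. D. (2019). The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. {\em IEEE Trans. Inform. Theory} 65.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. {\em Geom. Funct. Anal.} 6.

Tanaka, T. (2002). A statistical-mechanics approach to large-system analysis of CDMA multiuser detectors. {\em IEEE Trans. Inform. Theory} 48.

van de Geer, S., B\"uhlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. {\em Ann. Statist.} 42.

Yi, Y. and Neykov, M. (2021). A new perspective on debiasing linear regressions. arXiv:2104.03464.

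Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. {\em J. R. Stat. Soc. Ser. B} 76.
\par}
\end{document}
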